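# Separation Logic and Implicit Dynamic Frames Modulo Theories: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parkinson and Summers gave intuitionistic separation logic and implicit dynamic frames a common semantics, and reduced a fragment of separation logic to first-order reasoning. They asked whether self-framing assertions can be translated back into separation logic. We determine the expressive power of both logics, with unrestricted connectives and quantifiers, over every countable background structure of values. We assume finite permission masks, constant rational permissions in assertions, and an unlimited supply of field names.

Exactly three cases occur. If the structure has Keisler's *finite cover property*, both logics express precisely the monotone weak second-order properties of heaps. Otherwise, separation logic collapses to existential descriptions of boundedly many cells. Implicit dynamic frames then either collapses too or retains full second-order power, according to whether addresses can be computed from two independent arguments. In particular, the reverse translation is impossible over integer addresses with addition and without order. We also characterise the structures over which entailment is decidable. For separation logic, including its magic wand, they include unordered integer addition, algebraically closed fields and term algebras.

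## 1. Introduction

Separation logic (SL) [14] and implicit dynamic frames (IDF) [26] both describe a heap through the permissions held to it. In SL, a single assertion grants access to a location and names its value. In IDF these roles are separate, and an assertion is required to be *self-framing*: its truth must not depend on locations to which no permission is held.

Parkinson and Summers [23] placed both logics inside Total Heaps Permission Logic (TPL), whose implication and magic wand range over *minimal extensions* of a state. They showed that SL embeds in IDF, and that a restricted SL can be verified by the first-order tool Chalice [19]. Two questions remained. Can every self-framing assertion be translated back into SL [23, §3.12]? Can the remaining connectives, above all the wand, be handled by a first-order prover [23, §7]? A negative answer to the second is commonly expected [8, 22], because the wand of *classical* SL has second-order power [4].

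A verifier interprets assertions over a background theory, such as arithmetic or algebraic datatypes. We show that both answers depend on this theory, and we determine the dependence exactly. Throughout, IDF means the self-framing assertions of TPL with all its connectives. Permission masks are finite, field names are unlimited, and there are no recursive predicates.

Two properties of the (countable) background structure matter. It has the *finite cover property* if some definable family of sets has arbitrarily large irredundant finite covers, as the intervals of an infinite order do. It has an *address grid* if it can compute addresses from two independent arguments, as in $\mathit{base}+\mathit{offset}$. Call an assertion *flat* if it is an existential description of boundedly many cells. Our main theorem is the following classification.

| Case | Background structure | SL expresses | IDF expresses | Example |
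|---|---|---|---|---|
| I | no finite cover property, no grid | flat | flat | $(\mathbb Z,0,\mathrm{succ})$ |
| II | no finite cover property, a grid | flat | monotone weak second-order | $(\mathbb Z,0,1,+)$ |
| III | finite cover property | monotone weak second-order | monotone weak second-order | $(\mathbb Z,0,1,+,<)$ |

The gap in case II comes from the total heap. An IDF assertion can use the value stored at $x+y$ as a binary relation that is defined everywhere, and a minimal extension can write a long order into that relation. A finite partial heap offers no such relation.

**Outline.** We recall the logics (§2) and state the classification (§3). We prove the collapse for SL (§4) and for IDF (§5), and then the two completeness results (§6). We derive the consequences for verification (§7), discuss related work (§8), and conclude (§9). Some supporting proofs are in Appendix A.

Under the assumptions above, our contributions are these:

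- We identify the expressive power of SL and of IDF over every countable background structure.
- We show that the reverse translation exists exactly in cases I and III. In case II, list reachability separates the logics.
- We show that, without the finite cover property, all quantification over heaps can be eliminated from SL.
- We characterise when SL entailment is decidable, and show that in all other cases it is not even recursively enumerable.

## 2. Background and Motivation

### 2.1. Values and States

A *background structure* is a countable structure $M$ for a countable first-order language $L$. Its elements are *values*. It has a constant $\mathsf{null}$ and an infinite set $\mathsf{Obj}$ of *objects*, definable without parameters, with $\mathsf{null}\notin\mathsf{Obj}$. There is a countably infinite set of field names. A *location* is a pair of an object and a field.

A *total heap* $H$ maps locations to values. A *mask* $P$ maps locations to rationals in $[0,1]$, and its support $\mathrm{rds}(P)$ is finite. (Finiteness is also what justifies the induction in [23, Lemma 3.9].) If $v$ is not an object, we put $H[v,f]=\mathsf{null}$ and $P[v,f]=0$.

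We write $P\perp Q$ if the pointwise sum $P*Q$ is at most $1$. We write $\subseteq$ and $\sqcup$ for the pointwise order and maximum, and $Q\setminus l$ for $Q$ with location $l$ set to $0$.

A *partial heap* $h$ maps finitely many locations to a value and a positive permission. The operations above apply to partial heaps that agree on their common values; in particular, $h\perp h'$ includes this agreement. A state $(H,P)$ determines the partial heap $H{\upharpoonright}P$ with domain $\mathrm{rds}(P)$.

### 2.2. The Two Logics

**Definition 2.1 (Assertions).** Let $e$ range over $L$-terms, $\theta$ over $L$-formulas, and $\pi$ over rationals in $(0,1]$. The expressions and assertions of TPL are

$$
\begin{aligned}
E &::= e \mid E.f\\
A &::= \theta(\bar E)\mid E.f\overset{\pi}{\mapsto}E\mid \mathrm{acc}(E.f,\pi)\mid A*A\mid A\mathbin{-\!\!*}A\mid A\wedge A\mid A\vee A\mid A\to A\mid\exists x.A\mid\forall x.A.
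\end{aligned}
$$

An *SL assertion* has no $\mathrm{acc}$, and all its expressions are $L$-terms. We omit $\pi$ when it is $1$, write $\_$ for an existentially quantified value, and abbreviate $A\to\mathsf{false}$ by $\neg A$.

This is the syntax of [23] with background formulas and $\forall$ added. Lemma 2.3 shows that $\forall$ is only a convenience. We leave variable environments implicit.

**Definition 2.2 (Semantics [23]).** Expressions are evaluated in $H$. The atom $\mathrm{acc}(x.f,\pi)$ means $P[x,f]\ge\pi$, and $x.f\overset{\pi}{\mapsto}v$ also requires $H[x,f]=v$. Background formulas, $\wedge$, $\vee$ and the quantifiers have their usual meanings. The assertion $A_1*A_2$ holds if $P=P_1*P_2$ with $H,P_i\models A_i$.

A *local extension* of $(H,P)$ is a pair $(H',Q)$ such that $Q\perp P$ and $H'$ differs from $H$ only on $\mathrm{rds}(Q)\setminus\mathrm{rds}(P)$. The mask $Q$ is *minimal for $A$ over $(H',P)$* if $H',P*Q\models A$ and no $Q'\subseteq Q$ with strictly smaller support has this property.

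- $H,P\models A_1\to A_2$ if $H',P*Q\models A_2$ for every local extension $(H',Q)$ with $Q$ minimal for $A_1$ over $(H',P)$.
- $H,P\models A_1\mathbin{-\!\!*}A_2$ if $H',P*Q\models A_2$ for every local extension $(H',Q)$ with $Q$ minimal for $A_1$ over $(H',\emptyset)$.

An assertion is *pure* if its truth is independent of $P$. Only the empty mask can be minimal for a pure assertion, so an implication with a pure antecedent is a Boolean conditional. Classical first-order formulas about $H$ are therefore available as pure assertions.

An assertion is *self-framing* if its truth depends only on $H{\upharpoonright}P$. We then write $h\models A$ for partial heaps $h$.

**Lemma 2.3 (Basic Properties).**

1. *If $H,P\models A$ and $P\subseteq P'$, then $H,P'\models A$ (weakening). Hence minimality of $Q$ need only be tested against the masks $Q\setminus l$.*
2. *The truth of $A$ depends only on the fields occurring in $A$. A minimal mask for $A$ involves only these fields.*
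3. *All connectives preserve self-framing, so SL assertions are self-framing. On self-framing assertions the connectives have their standard intuitionistic meaning. In particular, $h\models A_1\to A_2$ iff every $h'\supseteq h$ satisfying $A_1$ satisfies $A_2$. Likewise, $h\models A_1\mathbin{-\!\!*}A_2$ iff $h*h'\models A_2$ for every $h'\perp h$ satisfying $A_1$.*
4. *In both SL and TPL, $\forall$ is definable from the other connectives.*

Parts (1) and (3) adapt [23, Proposition 3.13 and Theorem 3.20]. (See Appendix A for the proof.)

### 2.3. Rounding Permissions

When discussing finitely many assertions, we fix a nonempty finite set $F$ containing their fields, and an integer $N$ such that their permission constants are multiples of $1/N$.

Write $\alpha\sim\beta$ if the rationals $\alpha,\beta$ compare in the same way with every multiple of $1/N$. Let $[\alpha]$ be the unique multiple of $1/(2N)$ with $\alpha\sim[\alpha]$. A mask or partial heap is *rounded* if its permissions are multiples of $1/(2N)$. It is *fine* if they are multiples of $1/(4N)$.

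**Lemma 2.4 (Rounding).** *Truth in $(H,P)$ depends only on $H$ and $[P]$. In a rounded state, the clauses for $*$, $\to$ and $\mathbin{-\!\!*}$ may be restricted to fine masks, or to fine partial heaps.* (See Appendix A for the proof.)

Let $G$ be the set of multiples of $1/(2N)$ in $(0,1]$. For $f\in F$ and $\pi\in G$, define the *threshold atoms*

$$\mathsf{Acc}_{f,\pi}(x)\iff [P[x,f]]\ge\pi,\qquad \mathsf{Pts}_{f,\pi}(x,v)\iff\mathsf{Acc}_{f,\pi}(x)\wedge H[x,f]=v.$$

They denote finite relations. With subscript $\pi=0$, both symbols abbreviate $\mathsf{true}$.

Each $\mathsf{Pts}$ atom is expressible in SL. If $\pi$ is a multiple of $1/N$, it is $x.f\overset{\pi}{\mapsto}v$. Otherwise it says that the value is $v$ and the permission exceeds $\rho=\pi-1/(2N)$, which is

$$\bigl((x.f\overset{1-\rho}{\mapsto}\_)\mathbin{-\!\!*}\mathsf{false}\bigr)\wedge\neg\neg(x.f\mapsto v).$$

## 3. The Trichotomy

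We write $\mathsf{SL}$ and $\mathsf{IDF}$ for the properties of partial heaps and environments defined by SL assertions and by self-framing TPL assertions. We compare these with one very weak class and one very strong class.

**Definition 3.1 (Flat Assertions).** A *flat assertion* is a finite disjunction of formulas $\exists\bar y.\,\theta\wedge\gamma_1\wedge\dots\wedge\gamma_k$, where $\theta$ is an $L$-formula and the $\gamma_i$ are $\mathsf{Pts}$ atoms. The largest such $k$ is its *width*. These assertions define the class $\mathsf{Flat}$.

A heap satisfying a flat assertion of width $k$ has a restriction to at most $k$ locations that also satisfies it.

**Definition 3.2 (Monotone Second-Order Properties).** Consider classical formulas over $L$ and the $\mathsf{Pts}$ atoms, with quantifiers over values and over *finite* relations on values. The class $\mathsf{Mon}$ consists of the properties defined by such weak second-order formulas that are preserved under heap extension.

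In both definitions, $F$ and $N$ may depend on the formula.

Let $\mathit{reach}(s,s')$ say that there are $u_0=s,u_1,\dots,u_m=s'$, with $m\ge0$ and $u_i.\mathit{next}\mapsto u_{i+1}$ for all $i<m$. This property is in $\mathsf{Mon}$. It is not flat, since every cell of a long simple path is needed.

**Definition 3.3 (Cover Bounds).** An *instance* of $\varphi(\bar x;\bar y)$ is a set $\{\bar a:\varphi(\bar a;\bar b)\}$. A number $k\geq1$ is a *cover bound* for $\varphi$ if every finite cover of $M^{|\bar x|}$ by instances has a subcover of size at most $k$. The structure $M$ is *nfcp* if every $L$-formula $\varphi(x;\bar y)$ with a single variable $x$ has a cover bound. Otherwise it has the *finite cover property* [16].

In an irredundant cover, each member has a *private point* lying in no other member. Finitely many formulas $\varphi_i$ can always be treated together, because their instances are instances of $\bigvee_i(u_i=u_i'\wedge\varphi_i)$, with new parameters $u_i,u_i'$.

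**Definition 3.4 (Address Grids).** An *address map* is an $L$-definable map $\chi$ sending each pair of tuples $(\bar a,\bar b)$, of fixed lengths, to a set of at most $k$ objects, for a fixed $k$. An *$n$-grid* for $\chi$ consists of tuples $\bar a_1,\dots,\bar a_n$ and $\bar b_1,\dots,\bar b_n$ with $n^2$ distinct objects $c_{ij}\in\chi(\bar a_i,\bar b_j)$. We say that $M$ *has an address grid* if some address map has $n$-grids for all $n$.

**Theorem 3.5 (Trichotomy).** *For every background structure $M$:*

- **(I)** *If $M$ is nfcp and has no address grid, then $\mathsf{Flat}=\mathsf{SL}=\mathsf{IDF}\subsetneq\mathsf{Mon}$.*
- **(II)** *If $M$ is nfcp and has an address grid, then $\mathsf{Flat}=\mathsf{SL}\subsetneq\mathsf{IDF}=\mathsf{Mon}$.*
- **(III)** *If $M$ has the finite cover property, then $\mathsf{Flat}\subsetneq\mathsf{SL}=\mathsf{IDF}=\mathsf{Mon}$.*

The proof occupies §§4–6. We first record the inclusions that always hold.

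**Lemma 3.6.** $\mathsf{Flat}\subseteq\mathsf{SL}\subseteq\mathsf{IDF}\subseteq\mathsf{Mon}$.

*Proof.* The first two inclusions were shown in §2. A self-framing assertion is monotone by weakening, and may be evaluated in the total heap that is $\mathsf{null}$ outside the given partial heap. Every heap encountered in its evaluation is then $\mathsf{null}$ almost everywhere. On the fields $F$, such a heap and a fine mask are coded by a fixed number of finite relations. Using Lemma 2.4, and rounding again at each subformula, we can transcribe Definition 2.2 into weak second-order logic. ∎

## 4. Eliminating Heap Quantification from Separation Logic

Our approach is to replace a quantifier over heaps by finitely many quantifiers over values, keeping all references to the current heap positive. Cover bounds then remove the universal quantifiers.

Given a language $L'$ and new relation symbols, a *positive formula* is built from arbitrary $L'$-formulas and new atoms using $\wedge,\vee,\exists,\forall$. It is *flat* if it has the shape of Definition 3.1, with $\theta$ in $L'$ and new atoms $\gamma_i$.

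**Lemma 4.1 (Flattening).** *Let $\mathcal K$ be a class of infinite $L'$-structures. Suppose that every $L'$-formula $\varphi(x;\bar y)$ has a cover bound valid throughout $\mathcal K$. Then every positive formula is equivalent to a flat one, in all members of $\mathcal K$ and under all finite interpretations of the new symbols. Moreover, formulas $\varphi(\bar x;\bar y)$ with a tuple $\bar x$ also have cover bounds.*

*Proof.* Flat formulas are closed under $\wedge,\vee,\exists$, up to equivalence. It remains to consider

$$\forall x.\ \bigvee_i\exists\bar y_i.\ \theta_i(x,\bar y_i,\bar w)\wedge\Gamma_i(\bar y_i),$$

where $\Gamma_i$ is a conjunction of new atoms. By adding equations and moving quantifiers into $\theta_i$, we may assume that the variables of $\Gamma_i$ are exactly $\bar y_i$, and that its arguments are variables. Only finitely many tuples satisfy $\Gamma_i$. The formula thus says that a certain finite family of instances of the $\theta_i$ is a cover.

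Let $k$ be a joint cover bound. The formula is equivalent to the disjunction, over all sequences $i_1,\dots,i_k$, of

$$\exists\bar y^1\dots\bar y^k.\ \Bigl(\forall x.\bigvee_{j\le k}\theta_{i_j}(x,\bar y^j,\bar w)\Bigr)\wedge\bigwedge_{j\le k}\Gamma_{i_j}(\bar y^j).$$

This is flat. For the last claim, flatten $\forall\bar x\,\exists\bar y.\,R(\bar y)\wedge\varphi(\bar x;\bar y)$. The resulting width is a cover bound. ∎

**Theorem 4.2 (Collapse of SL).** *If $M$ is nfcp, every SL assertion is equivalent to a flat assertion.*

*Proof.* We use induction on the assertion, with $F$ and $N$ fixed. By Lemmas 2.4 and 4.1, it suffices to find a positive formula in the $\mathsf{Pts}$ atoms that is correct on rounded heaps $h$. Only $*$, $\mathbin{-\!\!*}$ and $\to$ need an argument. Let $a_1,a_2$ be flat, of width at most $k$.

A *$k$-pattern* $u$ is a fine partial heap with at most $k$ cells, all with fields in $F$. Write its cells as $y_i.f_i\overset{\pi_i}{\mapsto}z_i$. There are finitely many choices of fields and permissions. A quantifier over patterns is therefore a finite conjunction or disjunction of quantifiers over $\bar y,\bar z$, guarded by the $L$-formula saying that these are distinct locations. The statements $u\models a_j$ and $u=u_1*u_2$ are $L$-formulas.

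The following statements about $h$ are positive.

- The inclusion $u\subseteq h$ is $\bigwedge_i\mathsf{Pts}_{f_i,\rho_i}(y_i,z_i)$, where $\rho_i$ is the least element of $G$ with $\rho_i\ge\pi_i$.
- Disagreement of $h$ and $u$ on a value is $\bigvee_i\exists w.\,\mathsf{Pts}_{f_i,1/(2N)}(y_i,w)\wedge w\ne z_i$.
- Failure of $h\perp u$ is the disjunction of the previous formula with all $\mathsf{Pts}_{f_i,\rho}(y_i,z_i)$ such that $\rho\in G$ and $\rho+\pi_i>1$.
- When $h\perp u$, the atom $\mathsf{Pts}_{f,\pi}(x,v)$ holds in $h*u$ iff $h$ satisfies
$$\mathsf{Pts}_{f,\pi}(x,v)\vee\bigvee_{i,\rho}\bigl(x=y_i\wedge v=z_i\wedge\mathsf{Pts}_{f,\rho}(x,v)\bigr).$$
Here $f_i=f$, $\rho\in G\cup\{0\}$ and $[\rho+\pi_i]\ge\pi$. The same works for $h\sqcup u$, with maximum in place of sum, when $h$ and $u$ agree on values.

Substituting the last formulas into $a_2$ expresses $h*u\models a_2$ and $h\sqcup u\models a_2$ positively. Now we have:

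1. $h\models a_1*a_2$ iff there are $k$-patterns $u_j\models a_j$ and a $2k$-pattern $u=u_1*u_2$ with $u\subseteq h$.
2. $h\models a_1\mathbin{-\!\!*}a_2$ iff, for every $k$-pattern $u\models a_1$, either $h\perp u$ fails or $h*u\models a_2$.
3. $h\models a_1\to a_2$ iff, for every $k$-pattern $u\models a_1$, either $h$ and $u$ disagree on a value or $h\sqcup u\models a_2$.

To see these, take the heaps in the partial-heap clauses to be fine, restrict them to the at most $k$ cells witnessing the relevant flat assertion, and use weakening. For (3), note that $h\sqcup u$ extends both $h$ and $u$, and is contained in every heap that does. All three right-hand sides are positive. ∎

For example, a wand that exposed an unsound algorithm in [8] reads, in SL,

$$\bigl(\exists w.\,x.f\mapsto w\wedge(w=y\vee w=z)\bigr)\mathbin{-\!\!*}\bigl(\exists w.\,x.f\mapsto w*w.g\mapsto\_\bigr).$$

For an object $x$, its flat form says that either some permission to $x.f$ is held, or $y.g\mapsto\_\wedge z.g\mapsto\_$.

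## 5. Mapping Implicit Dynamic Frames into Separation Logic

Throughout this section, $M$ is nfcp. The subformulas of a self-framing assertion may inspect the entire total heap, so the previous induction does not apply. However, we may choose the values outside the mask as we please. We choose them generically.

### 5.1. Generic Heaps

Let $L_F$ extend $L$ by a relation for each $f\in F$, meaning "$x$ is an object and $H[x,f]=v$". We write $L_F$-formulas using $\wedge,\neg,\exists$. Replacing each new atom by $x.f\mapsto v$ turns such a formula $\varphi$ into an SL assertion $\varphi^\circ$.

**Definition 5.1 (Forcing).** A *fragment* $p$ is a partial heap with domain $X\times F$ and full permissions, for a finite set $X=\mathrm{obj}(p)$ of objects. Its *size* is $|X|$. We write $H|X$ for the fragment of $H$ on $X$, and $p\Vdash\varphi$ for $p\models\varphi^\circ$. We say that $p$ *decides* $\varphi$ if $p\Vdash\neg\varphi$ or $p\Vdash\neg\neg\varphi$.

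A heap $H$ is *generic* if, for every $\varphi(\bar a)$ and every $H'$ differing from $H$ at finitely many locations, some fragment of $H'$ forces $\varphi(\bar a)$ or $\neg\varphi(\bar a)$.

Fragments that agree on their common objects have a union. Every partial heap on the fields $F$ extends to a fragment. Hence $p\Vdash\neg\varphi$ iff no fragment extending $p$ forces $\varphi$, and $\Vdash$ is a form of Robinson's finite forcing [1]. We code fragments of bounded size by tuples, padded with $\mathsf{null}$.

**Lemma 5.2.**

1. *Every partial heap is a restriction of a generic heap. Finite changes preserve genericity.*
2. *For generic $H$, we have $(M,H)\models\varphi(\bar a)$ iff some fragment of $H$ forces $\varphi(\bar a)$.*
3. *For each $\varphi$ there is $k$ such that every fragment forcing $\varphi(\bar a)$ has a subfragment of size at most $k$ that does so. For fragments $p$ of bounded size, $p\Vdash\varphi(\bar a)$ is $L$-definable in $p,\bar a$.*

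*Proof.* (1) Give total heaps the product of the discrete topologies. For each $\varphi(\bar a)$, the heaps with a fragment forcing it or its negation form a dense open set. The maps that swap two values at one location generate a countable group of homeomorphisms, and every finite change of $H$ is an image of $H$ under this group. By Baire's theorem, the generic heaps are dense. Closure under finite changes is part of the definition.

(2) Use induction on $\varphi$. Conjunction uses the union of two fragments of $H$. For negation, some fragment of $H$ forces $\varphi$ or $\neg\varphi$, and both cannot occur.

(3) Apply Theorem 4.2 to $\varphi^\circ$. ∎

### 5.2. Covers in Generic Heaps

We first show that a formula can be decided by reading boundedly many objects. This is the argument that turns certificates into decision trees [3], arranged so that the queries are definable.

**Lemma 5.3 (Bounded Queries).** *For each $L_F$-formula $\varphi(\bar x)$ there are $k\ge1$ and a map $\mathrm{Ask}(\bar a,p)$ to sets of at most $k^{k+1}$ objects, with the following properties. The map is $L$-definable for fragments $p$ of bounded size. For every $H$ and $\bar a$, if*

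$$X_0=\emptyset,\qquad X_{t+1}=X_t\cup\mathrm{Ask}(\bar a,H|X_t),$$

*then $H|X_{k+1}$ decides $\varphi(\bar a)$.*

*Proof.* Take $k$ from Lemma 5.2(3), for both $\varphi$ and $\neg\varphi$. Let $\mathcal Y$ consist of the sets $\mathrm{obj}(q)\setminus\mathrm{obj}(p)$, where $q$ has size at most $k$, agrees with $p$, and forces $\varphi(\bar a)$. Define $\mathcal Z$ likewise for $\neg\varphi(\bar a)$. If either family is empty, $p$ decides $\varphi(\bar a)$. Every member of $\mathcal Y$ meets every member of $\mathcal Z$, since otherwise the corresponding fragments would have a union forcing both formulas.

Let $\mathrm{Ask}(\bar a,p)$ be the union of the inclusion-minimal sets of size at most $k$ that meet every member of $\mathcal Y$. This is definable. There are at most $k^k$ such sets: each is reached within $k$ steps by repeatedly fixing a member not yet met and branching on its elements. If $p$ does not decide $\varphi(\bar a)$, then $\mathcal Z$ is nonempty, so $\mathrm{Ask}(\bar a,p)$ meets every member of $\mathcal Y$.

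Suppose that $H|X_{k+1}$ does not decide $\varphi(\bar a)$. Then no earlier $H|X_t$ does. Some $q$ of size at most $k$ agrees with all of them and forces $\varphi(\bar a)$. Thus $\mathrm{obj}(q)$ meets each of the $k+1$ disjoint sets $X_{t+1}\setminus X_t$, a contradiction. ∎

Without a grid, the queries for a pair of arguments can be divided between the two arguments.

**Lemma 5.4 (Rows and Columns).** *For all $k,n$ there is $K$ such that for every $m$ there is $m'$ with the following property. Let $c(i,j)$, for $i\in I'$ and $j\in J$, be sets of size at most $k$, where $|I'|\ge m'$. Suppose that no $n$ rows and $n$ columns admit $n^2$ distinct representatives. Then there are $I\subseteq I'$ of size $m$ and sets $U_i,V_j$ of size at most $K$ such that*

$$c(i,j)\subseteq U_i\cup V_j\qquad(i\in I,\ j\in J).$$

*The numbers $K$ and $m'$ are computable.* (See Appendix A for the proof.)

It is essential that $K$ does not depend on $m$, and that no column is discarded.

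**Proposition 5.5.** *If $M$ is nfcp and has no address grid, every $L_F$-formula $\varphi(x;\bar y)$ has a cover bound valid in $(M,H)$ for all generic $H$.*

*Proof.* Apply Lemma 5.3 to $\varphi$. Given $H$ and families $(a_i)_{i\in I'}$ and $(\bar b_j)_{j\in J}$, let $X_t(i,j)$ be the query sets for $(a_i,\bar b_j)$.

*Claim.* For each $t$ there is $K_t$ such that, for every $m$, every sufficiently large $I'$ contains a set $I$ of size $m$ with

$$X_t(i,j)\subseteq U_i\cup V_j\qquad(i\in I,\ j\in J)$$

for some sets $U_i,V_j$ of at most $K_t$ objects. The required size of $I'$ depends only on $\varphi,t,m$.

The claim is trivial for $t=0$. For the inductive step, define an address map on $(a,q)$ and $(\bar b,r)$, where $q,r$ code fragments of size at most $K_t$:

$$\chi(aq,\bar br)=\bigcup\{\mathrm{Ask}(a\bar b,p):p\text{ is a subfragment of }q\cup r\}.$$

Its value is empty unless $q,r$ code agreeing fragments. By assumption, $\chi$ has no $n$-grid for some $n$. Take $K$ and $m'$ from Lemma 5.4, and apply the inductive hypothesis with $m'$. With $q_i=H|U_i$ and $r_j=H|V_j$, we have

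$$X_{t+1}(i,j)\subseteq U_i\cup V_j\cup\chi(a_iq_i,\bar b_jr_j).$$

Lemma 5.4 now proves the claim with $K_{t+1}=K_t+K$.

Next, consider two kinds of constraint on a pair $(x,q)$, where $q$ and $r$ are required to code fragments of size at most $K_{k+1}$:

- $\psi(x,q;\bar b,r)$ says that $q$ agrees with $r$ and $q\cup r\Vdash\neg\varphi(x;\bar b)$.
- $\psi'(x,q;s)$ says that $q$ agrees with the one-object fragment $s$.

Both are $L$-formulas. By Lemma 4.1, their negations have a joint cover bound $m_0$. So a finite set of constraints has a solution whenever each subset of size at most $m_0$ has one.

Let $H$ be generic, and let $(\bar b_j)_{j\in J}$ give an irredundant finite cover with private points $(a_j)_{j\in J}$. Suppose that $J$ is large enough for the claim, with $I'=J$, $t=k+1$ and $m=m_0+1$. Obtain $I$, and put $q_i=H|U_i$ and $r_j=H|V_j$.

For $i\in I$ and $j\ne i$, the fragment $q_i\cup r_j$ of $H$ decides $\varphi(a_i;\bar b_j)$. This formula is false in $(M,H)$, so the fragment forces its negation. By Lemma 5.2(2), some fragment $p$ of $H$, which we take to contain every $r_j$, satisfies

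$$p\Vdash\neg\exists x.\bigwedge_{j\in J}\neg\varphi(x;\bar b_j).\tag{1}$$

Take the constraints $\psi(x,q;\bar b_j,r_j)$ for $j\in J$, and $\psi'(x,q;s)$ for the one-object subfragments $s$ of $p$. For each $i\in I$, the pair $(a_i,q_i)$ satisfies all of them except the one indexed by $j=i$. As $|I|>m_0$, any $m_0$ constraints have a solution. Hence all of them have a common solution $(a,q)$.

Now $p\cup q$ is a fragment forcing $\neg\varphi(a;\bar b_j)$ for every $j$, contrary to (1). So $|J|$ is bounded independently of $H$. ∎

### 5.3. Eliminating Minimal Extensions

**Proposition 5.6.** *Let $M$ be nfcp with no address grid. On states with a generic heap, every TPL assertion is equivalent to a flat formula over $L_F$ in the atoms $\mathsf{Acc}_{f,\pi}$.*

*Proof.* By Proposition 5.5, Lemma 4.1 applies to the class of generic structures $(M,H)$. As before, we use induction and seek positive formulas that are correct for rounded $P$. Atoms, $\wedge$, $\vee$ and quantifiers are immediate. Let $A_1,A_2$ have flat forms of width at most $k$.

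Here a *pattern* is a fine mask on at most $k$ locations with fields in $F$. If $H'$ changes $H$ only on a pattern, it is generic. An $L_F$-formula about $H'$ becomes one about $H$ and the new values, by case distinction. For patterns $Q_0,Q$, the atom $\mathsf{Acc}_{f,\pi}(x)$ holds of $(P\sqcup Q_0)*Q$ iff $P$ satisfies the positive formula

$$\bigvee_{[\max(\rho,\alpha)+\beta]\ge\pi}\bigl(Q_0[x,f]=\alpha\wedge Q[x,f]=\beta\wedge\mathsf{Acc}_{f,\rho}(x)\bigr).$$

Here $\rho\in G\cup\{0\}$, and $\alpha,\beta$ range over fine permissions.

*Case $A_1*A_2$.* This is as in Theorem 4.2, with masks in place of partial heaps.

*Case $A_1\mathbin{-\!\!*}A_2$.* A fine mask that is minimal for $A_1$ over $(H',\emptyset)$ is a pattern, and its minimality is an $L_F$-formula. The wand says that, for all such $Q$ and all changes $H'$ on $\mathrm{rds}(Q)$, one of three things holds: $P\perp Q$ fails, a changed location is in $\mathrm{rds}(P)$, or $H',P*Q\models A_2$. Each is positive.

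*Case $A_1\to A_2$.* Minimality now depends on $P$ both positively and negatively. We remove this difficulty by guessing the part of $P$ that $A_1$ uses. We claim that the implication fails in $(H,P)$ iff there are patterns $Q_0\perp Q$, and a change $H'$ of $H$ on $\mathrm{rds}(Q)$, such that with $P^+=P\sqcup Q_0$:

- (a) $H',Q_0*Q\models A_1$;
- (b) $P^+\perp Q$, and $H'$ agrees with $H$ on $\mathrm{rds}(P^+)$;
- (c) $H',P^+*(Q\setminus l)\not\models A_1$ for every $l\in\mathrm{rds}(Q)$;
- (d) $H',P^+*Q\not\models A_2$.

If these hold, then $(H',Q)$ refutes the implication in $(H,P^+)$. By weakening, it also fails in $(H,P)$.

Conversely, let $(H',Q)$ refute it in $(H,P)$, with $Q$ fine. The restriction of $P*Q$ to some set $X$ of at most $k$ locations satisfies $A_1$ in $H'$. Minimality gives $\mathrm{rds}(Q)\subseteq X$. Let $Q_0$ be the restriction of $P$ to $X$. Then $P^+=P$, and (a)–(d) hold.

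Condition (a) does not mention $P$, and the negations of (b)–(d) are positive. Hence the implication is positive. ∎

**Theorem 5.7 (Collapse of IDF).** *If $M$ is nfcp and has no address grid, every self-framing assertion is equivalent to a flat assertion.*

*Proof.* Let $A$ be self-framing. Consider a disjunct $\exists\bar y.\,\theta\wedge\bigwedge_i\mathsf{Acc}_{f_i,\pi_i}(y_i)$ of the formula given by Proposition 5.6. Let $\theta'$ say that some generic heap satisfies $\theta\wedge\bigwedge_iH[y_i,f_i]=v_i$. By Lemma 5.2, this holds iff a fragment of bounded size forces that formula, so $\theta'$ is an $L$-formula. Replace each disjunct by

$$\exists\bar y\,\bar v.\ \theta'\wedge\bigwedge_i\mathsf{Pts}_{f_i,\pi_i}(y_i,v_i).$$

If $H,P\models A$, we may assume that $H$ is generic, by self-framing. Then one of the new disjuncts holds.

Conversely, suppose that a new disjunct holds in $(H,P)$, with $\theta'$ witnessed by a generic heap $H'$. Let $P_0$ be the restriction of $P$ to the locations $(y_i,f_i)$. Then $H',P_0\models A$. Since $H$ and $H'$ agree on these locations, self-framing gives $H,P_0\models A$. Weakening gives $H,P\models A$. ∎

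## 6. From Covers to Second-Order Logic

### 6.1. Defining Reachability

An intuitionistic assertion cannot directly say that a value is absent from a set stored in the heap, since an extension might add it. A cover lets us detect such additions. Each stored element carries a member of the cover and a private point. Once the cover is complete, the point carried by any new element must lie in an old member.

Fix a pure assertion $\varphi(\bar x;\bar y)$ and an assertion $\mathit{Need}$. Both may mention a variable $t$. Choose *record fields* $\mathit{tag},\mathit{pt}_i,\mathit{par}_i,\mathit{val}$, distinct from $\mathit{next}$ and from the fields of $\varphi$. Define

$$
\begin{aligned}
\mathit{Rec}(r,\bar a,\bar d,v)&:=r.\mathit{tag}\mapsto t\wedge\bigwedge_i r.\mathit{pt}_i\mapsto a_i\wedge\bigwedge_i r.\mathit{par}_i\mapsto d_i\wedge r.\mathit{val}\mapsto v\\
\mathit{Cover}&:=\forall\bar x.\,\exists r\bar a\bar d v.\ \mathit{Rec}(r,\bar a,\bar d,v)\wedge\varphi(\bar x;\bar d)\\
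\mathit{Clash}&:=\exists r\bar a\bar d v\,r'\bar a'\bar d'v'.\ \mathit{Rec}(r,\bar a,\bar d,v)\wedge\mathit{Rec}(r',\bar a',\bar d',v')\wedge r\ne r'\wedge\varphi(\bar a';\bar d)\\
\mathit{In}(v)&:=\exists r\bar a\bar d.\ \mathit{Rec}(r,\bar a,\bar d,v)\\
\mathit{Out}(v)&:=\mathit{In}(v)\to\mathit{Clash}.
\end{aligned}
$$

Tuples satisfying $\mathit{Rec}$ are *records*. Using $\mathit{Clash}$ in place of falsity is the device of Friedman's translation [13]. Our candidate for reachability is

$$\mathit{Reach}(s,s'):=\forall t.\ \bigl(\mathit{Cover}\wedge\mathit{Need}\wedge\mathit{In}(s)\bigr)\to\bigl(\mathit{In}(s')\vee\exists uv.\ u.\mathit{next}\mapsto v\wedge\mathit{In}(u)\wedge\mathit{Out}(v)\bigr).$$

**Lemma 6.1.** *Let $S$ be the finite set of values reachable from $s$ in $H{\upharpoonright}P$.*

1. *If $s'\in S$, then $H,P\models\mathit{Reach}(s,s')$.*
2. *Let $s'\notin S$. Suppose that, for some $t$, a local extension is minimal for the antecedent and involves no $\mathit{next}$ field. Suppose also that the resulting records are exactly $(r_j,\bar a_j,\bar d_j,v_j)$ for $1\le j\le n$, where $\{v_1,\dots,v_n\}=S$ and $\varphi(\bar a_i;\bar d_j)$ is false for $i\ne j$. Then $H,P\not\models\mathit{Reach}(s,s')$.*

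*Proof.* (1) We first show that a state satisfying $\mathit{Cover}$ but not $\mathit{In}(v)$ satisfies $\mathit{Out}(v)$. A minimal extension for $\mathit{In}(v)$ changes only record fields, so it preserves the meaning of $\varphi$. It also preserves the old records. It yields a record $(r',\bar a',\bar d',v)$, and some old record $(r,\bar a,\bar d,v_0)$ has $\varphi(\bar a';\bar d)$. Since $v_0\ne v$, we have $r\ne r'$. So $\mathit{Clash}$ holds.

A path from $s$ to $s'$ survives every local extension. If the antecedent holds there and $\mathit{In}(s')$ does not, take the first node $v$ of the path at which $\mathit{In}$ fails. This node and its predecessor witness the consequent.

(2) In the extended state $\mathit{Clash}$ is false, and $\mathit{In}$ holds exactly on $S$. For $v\in S$, the empty extension refutes $\mathit{Out}(v)$. As $S$ omits $s'$ and is closed under fully owned $\mathit{next}$ cells, the consequent is false. ∎

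**Proposition 6.2.** *If $M$ has the finite cover property, then $\mathit{reach}\in\mathsf{SL}$.*

*Proof.* Take an $L$-formula $\varphi(x;\bar y)$ without a cover bound, and let $\mathit{Need}$ be $\mathsf{true}$. Then $\mathit{Reach}$ is an SL assertion. We construct the extension required by Lemma 6.1(2).

Choose an irredundant cover with parameters $\bar d_1,\dots,\bar d_n$ and private points $a_1,\dots,a_n$, where $n\ge|S|$. List $S$ as $v_1,\dots,v_n$, allowing repetitions. Choose a value $t$ not stored in $H{\upharpoonright}P$, and distinct objects $r_j$ to which no permission is held. Add the records $(r_j,a_j,\bar d_j,v_j)$.

These are the only records, by the choice of $t$, and the antecedent holds. Removing any location of $r_j$ destroys that record and leaves $a_j$ uncovered. The extension is therefore minimal. ∎

With an address grid, the extension can create its own cover. The assertion $\mathit{Need}$ ensures that every location used for this purpose belongs to a *minimal* extension.

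**Proposition 6.3.** *If $M$ has an address grid, then $\mathit{reach}\in\mathsf{IDF}$.*

*Proof.* Let $\chi$ have grids of all sizes, and values of size at most $k$.

We first show that, for each $n$ and each finite set $W$, there is an $n$-grid with $c_{ij}\notin W$ and

$$c_{i'j'}\notin\chi(\bar a_i,\bar b_j)\quad\text{whenever }(i',j')\ne(i,j).\tag{2}$$

Choose $n$ rows and $n$ columns of an $m$-grid uniformly at random. At most $km^2$ pairs of positions violate (2). Each involves at least three rows and columns in total, and so survives with probability at most $(n/m)^3$. At most $|W|$ positions have their entry in $W$, and each survives with probability $(n/m)^2$. For large $m$, the expected number of violations is below $1$.

Take a new field $g$, and define the pure assertions

$$
\begin{aligned}
\mathit{Link}(\bar x,\bar y)&:=\exists z.\ z\in\chi(\bar x,\bar y)\wedge z.g=t,\\
\varphi(\bar x;\bar y,\bar y',e)&:=\bigl(\mathit{Link}(\bar x,\bar y)\leftrightarrow\mathit{Link}(\bar x,\bar y')\bigr)\leftrightarrow e=\mathsf{null}.
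\end{aligned}
$$

For a parameter tuple $\bar d=(\bar y,\bar y',e)$, let $\mathrm{fst}(\bar d)=\bar y$. Put

$$
\begin{aligned}
\mathit{Need}:=\forall\bar x\bar x'.\ \exists r\bar a\bar d v\,r'\bar a'\bar d'v'.\ \ &\mathit{Rec}(r,\bar a,\bar d,v)\wedge\mathit{Rec}(r',\bar a',\bar d',v')\wedge\varphi(\bar x;\bar d)\wedge\varphi(\bar x';\bar d')\\
&\wedge\bigl(\mathit{Link}(\bar a,\mathrm{fst}(\bar d'))\to\exists z.\ z\in\chi(\bar a,\mathrm{fst}(\bar d'))\wedge z.g\mapsto t\bigr).
\end{aligned}
$$

We construct the extension required by Lemma 6.1(2), for an arbitrary state $(H,P)$. Take $n\ge\max(2,|S|)$ and an $n$-grid satisfying (2), with no permission held to any $c_{ij}$. Choose $t$ different from all values stored in $H{\upharpoonright}P$, and from the finitely many values $H[z,g]$ with $z\in\bigcup_{i,j}\chi(\bar a_i,\bar b_j)$.

Fix $e\ne\mathsf{null}$. Let $\bar d_j=(\bar b_j,\bar b_{j+1},e)$ for $j<n$, and let $\bar d_n=(\bar b_n,\bar b_1,\mathsf{null})$. Add records $(r_j,\bar a_j,\bar d_j,v_j)$ as before. Also add the cells $c_{ij}.g\mapsto t$ for all $j\le i$.

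*The records form a cover.* Fix $\bar x$. If $\mathit{Link}(\bar x,\bar b_j)$ and $\mathit{Link}(\bar x,\bar b_{j+1})$ differ for some $j<n$, then $\varphi(\bar x;\bar d_j)$ holds. Otherwise $\varphi(\bar x;\bar d_n)$ holds.

*The points are private.* By (2) and the choice of $t$, the new heap satisfies $\mathit{Link}(\bar a_i,\bar b_j)$ iff $j\le i$, and then $c_{ij}$ is the only witness. Hence $\varphi(\bar a_i;\bar d_j)$ holds iff $i=j$. The added $g$-cells make $\mathit{Need}$ true, so the antecedent holds.

*The extension is minimal.* Removing a record location falsifies $\mathit{Cover}$. If permission to $c_{ij}.g$ is removed, take $\bar x=\bar a_i$ and $\bar x'=\bar a_j$ in $\mathit{Need}$. The two records must be $r_i$ and $r_j$. The pure assertion $\mathit{Link}(\bar a_i,\bar b_j)$ is still true, but its only witness has no permission. So $\mathit{Need}$ fails.

By Lemma 6.1, $\mathit{Reach}(s,s')$ holds in $(H,P)$ exactly when $\mathit{reach}(s,s')$ holds in $H{\upharpoonright}P$. In particular, it is self-framing. ∎

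### 6.2. Expressive Completeness

**Theorem 6.4.** *If $\mathit{reach}\in\mathsf{SL}$, then $\mathsf{SL}=\mathsf{Mon}$. If $\mathit{reach}\in\mathsf{IDF}$, then $\mathsf{IDF}=\mathsf{Mon}$. The translations from $\mathsf{Mon}$ are computable.*

*Proof.* We apply connectives only to $\mathit{reach}$ and SL assertions, so Lemma 2.3(3) lets us work with partial heaps. Let $\Phi$ define a property in $\mathsf{Mon}$, using fields $F$. By renaming, we may take $\mathit{next}$ and the fields $\mathit{col}_1,\mathit{col}_2,\dots$ to lie outside $F$. For each arity, define

$$
\begin{aligned}
\mathit{Table}(z)&:=\mathit{reach}(z,\mathsf{null})\wedge\forall u.\ \mathit{reach}(z,u)\to\Bigl(u=\mathsf{null}\vee\bigwedge_iu.\mathit{col}_i\mapsto\_\Bigr),\\
\mathit{Mem}(z,\bar v)&:=\exists u.\ \mathit{reach}(z,u)\wedge\bigwedge_iu.\mathit{col}_i\mapsto v_i.
\end{aligned}
$$

If $h\models\mathit{Table}(z)$, then $\mathit{Mem}(z,\cdot)$ defines a finite relation. It defines the *same* relation in every extension of $h$, because the list is complete and its entries are present. Conversely, any finite relation can be added to any heap as a table on unused objects.

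Write weak second-order formulas $\Psi$ over $L$ using $\neg,\wedge,\forall$. Let $\Psi^\sharp$ leave the first-order connectives unchanged, and put

$$X(\bar v)^\sharp=\mathit{Mem}(z_X,\bar v),\qquad(\forall X.\Psi)^\sharp=\forall z_X.\ \mathit{Table}(z_X)\to\Psi^\sharp.$$

Suppose that $h$ has a table for each free relation variable of $\Psi$. Then $h\models\Psi^\sharp$ iff $\Psi$ is true of the represented relations. This follows by induction. Negation is classical because extensions preserve these relations, and the relation quantifier is correct because every finite relation can be added.

Now take a binary relation variable $X_{f,\pi}$ for each atom $\mathsf{Pts}_{f,\pi}$. These relations are the threshold relations of a rounded heap iff each is a partial function on objects and $X_{f,\pi}\subseteq X_{f,\pi'}$ for $\pi'\le\pi$. Let $\Psi(\bar X)$ say that, if this is so, then $\Phi$ holds of $\bar X$. We claim that $\Phi$ is equivalent to

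$$\forall\bar z.\ \bigwedge_{f,\pi}\mathit{Table}(z_{f,\pi})\to\Bigl(\Psi^\sharp\vee\bigvee_{f,\pi}\exists xv.\ \mathsf{Pts}_{f,\pi}(x,v)\wedge\neg\mathit{Mem}(z_{f,\pi},x,v)\Bigr).$$

Let $h$ satisfy $\Phi$, and consider an extension with tables $\bar X$. If a table omits a pair of its threshold relation, the second disjunct holds. Otherwise, any heap described by $\bar X$ extends the rounded $F$-part of $h$, and $\Psi(\bar X)$ holds by monotonicity.

Conversely, let $h$ satisfy the displayed assertion. Add tables containing exactly its threshold relations. This leaves those relations unchanged, so the second disjunct fails. Hence $\Psi^\sharp$ holds, and $h$ satisfies $\Phi$. ∎

*Proof of Theorem 3.5.* Lemma 3.6 gives the inclusions, and $\mathit{reach}$ separates $\mathsf{Flat}$ from $\mathsf{Mon}$. Case I is Theorem 5.7. Case II follows from Theorem 4.2, Proposition 6.3 and Theorem 6.4. Case III follows from Proposition 6.2 and Theorem 6.4. ∎

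## 7. Verification Conditions

The weakest preconditions of $\mathtt{exhale}\ a$ and $\mathtt{inhale}\ a$, for a postcondition $b$, are $a*b$ and $a\mathbin{-\!\!*}b$. In [23] they are given first-order forms for restricted $a$. Over an nfcp structure, no restriction is needed.

**Corollary 7.1.** *Let $M$ be nfcp, and let $a,b$ be SL assertions. Both weakest preconditions are equivalent to first-order formulas that mention the state only through atoms $H[x,f]=v$, $P[x,f]\ge\pi$ and $P[x,f]>\pi$. The entailment $a\models b$ is expressed by an $L$-sentence, computable from $a$, $b$ and cover bounds.*

*Proof.* Apply Theorem 4.2, whose construction is effective given cover bounds. If the flat form of $a$ has width $k$, then $a\models b$ iff, in every environment, every $k$-pattern satisfying $a$ satisfies $b$. ∎

For the next theorem, $L$ is computably presented.

**Theorem 7.2 (Decidability).** *The following are equivalent:*

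1. *The valid SL entailments over $M$ are recursively enumerable.*
2. *SL entailment over $M$ is decidable.*
3. *The theory of $M$ is decidable, $M$ is nfcp, and a cover bound can be computed from each $\varphi(x;\bar y)$.*

*Entailment between assertions promised to be self-framing is decidable iff (3) holds and $M$ has no address grid. True first-order arithmetic reduces to validity in SL in case III, and to validity in IDF in cases II and III.*

*Proof.* Arithmetic is interpretable in the weak second-order theory of an infinite set: numbers are finite sets up to bijection, and addition and multiplication are disjoint union and product. A sentence that does not mention the heap is monotone. Theorem 6.4 therefore gives the final statement.

Corollary 7.1 gives (3)⇒(2), and (2)⇒(1) is immediate. Assume (1). The theory of $M$ is complete and recursively enumerable, hence decidable. By the final statement, $M$ is nfcp. Let $\mathit{Par}(\bar y):=\exists r.\bigwedge_ir.\mathit{par}_i\mapsto y_i$, which can denote any finite relation. Then $k$ is a cover bound for $\varphi$ iff

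$$\forall x\,\exists\bar y.\ \mathit{Par}(\bar y)\wedge\varphi(x;\bar y)\quad\models\quad\exists\bar y_1\dots\bar y_k.\ \bigwedge_j\mathit{Par}(\bar y_j)\wedge\forall x.\bigvee_j\varphi(x;\bar y_j).$$

We find such a $k$ by enumerating valid entailments.

For self-framing assertions, necessity follows from what we have just shown. For sufficiency, all bounds in §5 are computed from cover bounds, Lemma 5.4, and a number $n$ for which a given address map has no $n$-grid. For each $n$ the last condition is an $L$-sentence, so we can find $n$ by search. Thus Theorem 5.7 is effective. ∎

To classify familiar settings, write $\mathsf{Opaque}(D)$ for the disjoint union of a data structure $D$, the value $\mathsf{null}$, and an infinite set of objects carrying only equality. The setting of [23] has this form, with $D$ the integers equipped only with constants.

**Proposition 7.3 (Examples).**

1. *Let $D$ be the integers with constants only, $(\mathbb Z,0,1,+)$, a countable algebraically closed field, or the infinite algebra of finite terms over a finite signature. Then $\mathsf{Opaque}(D)$ is in case I.*
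2. *With nonzero integers as objects, $(\mathbb Z,0,\mathrm{succ})$ is in case I and $(\mathbb Z,0,1,+)$ is in case II. A term algebra as above with a binary constructor, whose objects are all terms except $\mathsf{null}$, is in case II.*
3. *SL entailment is decidable over all the structures in (1) and (2).*
4. *A structure that defines a linear order on an infinite set of values is in case III.*

(See Appendix A for the proof.)

## 8. Related Work

The closest work is [23], from which we take the logic, minimal extensions, and the question of a reverse translation. Jost and Summers [15] translate SL predicates into IDF. Dardinier et al. [9] give semantic foundations covering verifiers of both kinds. These works do not classify expressive power.

For classical SL, Calcagno, Yang and O'Hearn [6] proved that quantified validity is not recursively enumerable, and that the quantifier-free logic is decidable. For the latter, Lozes [20] eliminated the separating connectives, and Calcagno, Gardner and Hague [5] gave a first-order translation. Restricted quantifier prefixes are studied in [10, 24]. Brochenin, Demri and Lozes [4] proved that the classical wand has second-order power. Storing relations in heap extensions, as in Theorem 6.4, is an idea from that work. The additional difficulty here is to prevent later extensions from altering those relations, and Theorem 4.2 shows that this is sometimes impossible.

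Dardinier et al. [8] give a sound and complete logic for justifying wand footprints, and note that minimal states of an intuitionistic antecedent suffice. Murali et al. [22] obtain complete first-order reasoning for heap logics designed for that purpose. Our results keep the finite-heap semantics of [23] and allow arbitrary nesting of its connectives.

The finite cover property is due to Keisler [16], and its reduction to one variable is due to Shelah [25]. Lemma 4.1 is a counterpart for positive formulas of the quantifier collapse over nfcp structures [12]; see [2] for an account. Chatzidakis and Pillay [7] showed that a generic predicate can destroy stability when algebraic closure is nontrivial, which is the phenomenon behind our address grids. Generic functions are studied in [17]. Laskowski [18] characterises the theories that remain nfcp under all expansions by unary predicates. Lemma 5.4 uses the style of argument of the canonical Ramsey theorem [11].

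## 9. Extensions and Applications

**Comparing verifiers.** Suppose that a tool compiles arbitrary self-framing assertions into SL over the same background structure. Proposition 7.3 shows that this is possible with constant address offsets, impossible with address addition alone, and possible again once order is available. The separating assertion has permissions on the left of an implication, so it lies outside the Chalice fragment of [23].

**Richer assertion languages.** In case III, plain SL already expresses every monotone weak second-order property. Adding list or tree predicates to either logic therefore adds no expressive power. Over an nfcp structure, adding list reachability alone takes SL from $\mathsf{Flat}$ to all of $\mathsf{Mon}$, by the proof of Theorem 6.4.

**Limits of the results.** Our flat forms can be very large, and we do not claim a practical decision procedure. The proofs use finite masks and constant permission amounts, and the completeness results use auxiliary fields. We have not treated infinite masks or permission variables.

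## Appendix A. Proofs

**Proof of Lemma 2.3.**

(1) We use induction on $A$. For $*$, give the extra permission to either conjunct. For the wand, every local extension of the larger state is also one of the smaller state, and minimality does not depend on either mask. The only other nontrivial case is implication.

Let $H,P\models A_1\to A_2$ and $P'=P*R$. Let $(H',Q)$ be a local extension of $(H,P')$ with $Q$ minimal for $A_1$. For $X\subseteq\mathrm{rds}(R)\setminus\mathrm{rds}(Q)$, let $Q_X$ be the sum of $Q$ and the restriction of $R$ to $X\cup\mathrm{rds}(Q)$. Choose an inclusion-minimal $X$ with $H',P*Q_X\models A_1$.

Removing a location of $X$ falsifies $A_1$, by the choice of $X$. So does removing $l\in\mathrm{rds}(Q)$, because $P*(Q_X\setminus l)\subseteq P'*(Q\setminus l)$. Thus $(H',Q_X)$ is a minimal local extension of $(H,P)$. It follows that $H',P*Q_X\models A_2$, and by induction $H',P'*Q\models A_2$.

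(2) We show by induction that states agreeing on a set $F$ of fields agree on all assertions using only $F$. A split can be copied on $F$ and completed arbitrarily. By the inductive hypothesis, a minimal mask for an antecedent has no location outside $F$, since that location could be removed. The same minimal extensions are therefore available in both states.

(3) Only implication and the wand need an argument. Let $A_1,A_2$ be self-framing, and let $h=H{\upharpoonright}P$. A local extension of $(H,P)$ gives an extension of $h$, so the partial-heap clause implies the TPL clause.

Conversely, suppose that $H,P\models A_1\to A_2$ and $h*h'\models A_1$. Among the restrictions $h''$ of $h'$ to subsets of its domain, choose a minimal one with $h*h''\models A_1$. Its mask, together with $H$ overwritten by its values, is a minimal local extension. Hence $h*h''\models A_2$, and weakening gives $h*h'\models A_2$. For the wand, minimise subject to $h''\models A_1$ instead. The partial-heap clauses mention only $h$, so both compounds are self-framing.

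(4) Choose a field $g$ and a variable $r$ not occurring in $A$. Then $\forall x.A$ is equivalent to

$$(\exists r.\ r.g\mapsto\_)\to\exists r.\ \Bigl(r.g\mapsto\_*\bigl(r.g\mapsto\_\mathbin{-\!\!*}\exists x.\,(r.g\mapsto x\wedge A)\bigr)\Bigr).$$

The wand is evaluated without permission to $r.g$, so it ranges over all values at that location. By (1) and (2), the consequent holds iff some $g$-location is fully owned and $\forall x.A$ holds. The outer antecedent always has a minimal extension, since masks are finite, and every such extension changes only $g$-locations. ∎

**Proof of Lemma 2.4.** Suppose that $P_1\sim P_2$ pointwise. For each location $l$, choose an increasing bijection $\tau_l$ of $\mathbb Q$ that fixes $0$, commutes with translation by $1/N$, and sends $P_1[l]$ to $P_2[l]$. A piecewise linear one exists. Then $\tau_l(\alpha)-\tau_l(\beta)\sim\alpha-\beta$ for all $\alpha,\beta$. Apply these maps pointwise to masks.

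Match a split $P_1=Q*R$ with the split of $P_2$ into $\tau Q$ and $P_2-\tau Q$. Match an extension $Q$ of $P_1$ with the extension $\tau(P_1*Q)-P_2$ of $P_2$, using the same heap. Corresponding masks and sums are $\sim$-equivalent and have equal supports. This remains true after removing one location from both extensions. The first statement follows by induction, using Lemma 2.3(1) for minimality.

Now let $P$ be rounded. Given $Q$, replace each permission by the multiple of $1/(4N)$ that compares in the same way with all multiples of $1/(2N)$. The resulting fine mask $Q'$ satisfies $Q'\sim Q$ and $P\pm Q'\sim P\pm Q$. The second statement follows from the first. ∎

**Proof of Lemma 5.4.** Order the rows. For an $n$-set $S$ of rows, a *selection* in column $j$ consists of $n$ distinct elements, one from $c(i,j)$ for each $i\in S$.

Take a maximal family of pairwise disjoint selections in distinct columns. It uses fewer than $n$ columns. Let $Z(S)$ be the union of the sets $c(i,j)$ over $i\in S$ and these columns. Every selection for $S$, in any column, meets $Z(S)$. List $Z(S)$ as $z_1(S),\dots,z_w(S)$, where $w=kn^2$, padding with a dummy element.

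Call a pair $(s,t)$ *rigid* on a set $B$ of rows if, for $n$-subsets $S$ of $B$, the element $z_t(S)$ depends only on the $s$th member of $S$. Colour each $2n$-set of rows by its set of rigid pairs. We may assume $m\ge2n$. For large enough $m'$, Ramsey's theorem gives a homogeneous set $I$ of size $m$. Any two $n$-subsets of $I$ lie in a common $2n$-subset. So a pair that is rigid on one $2n$-subset of $I$ is rigid on $I$.

Define

$$U_i=\{z_t(S):(s,t)\text{ is rigid on }I,\ S\subseteq I,\ i\text{ is the }s\text{th member of }S\},$$

$$V_j=\bigcup_{i\in I}\bigl(c(i,j)\setminus U_i\bigr).$$

Then $|U_i|\le nw$ and $c(i,j)\subseteq U_i\cup V_j$. It remains to bound $|V_j|$.

Choose $T$ such that every colouring of the $n$-subsets of a $T$-set with $nw$ colours has a homogeneous $2n$-set. Suppose that $|V_j|\ge kT$. Assign each element of $V_j$ to one row that contributes it. Each row receives at most $k$ elements, so there are $T$ rows $i$ with distinct elements $e_i\in c(i,j)\setminus U_i$.

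For each $n$-set $S$ of these rows, the $e_i$ form a selection. Hence, for some $(s,t)$, we have $z_t(S)=e_i$, where $i$ is the $s$th member of $S$. Colour $S$ by such a pair. On a homogeneous $2n$-set that pair is rigid, and so it is rigid on $I$. But then some $e_i$ lies in $U_i$, a contradiction. Thus $K=\max(nw,kT)$ suffices. ∎

**Proof of Proposition 7.3.** All the theories in (1) and (2) are decidable, by the effective quantifier eliminations used below. We compute cover bounds first.

*Constants, successor and algebraically closed fields.* By quantifier elimination, each instance of $\varphi(x;\bar y)$ contains at most $m$ points or omits at most $m$ points, for a computable $m$. A finite cover has a member of the second kind. So $m+1$ is a cover bound.

*Integer addition.* Every formula is effectively a Boolean combination of linear equations and congruences. Each instance is thus a union of residue classes modulo some $d$, altered at no more than $m$ points, with $d,m$ computable. For each class, some member of a finite cover omits at most $m$ of its points. So $d(m+1)$ is a cover bound.

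*Term algebras.* We use Maher's theorem [21] that every formula is effectively equivalent to a Boolean combination of existentially quantified systems of equations. By unification, $\varphi(x;\bar y)$ is a Boolean combination of $m$ formulas $\exists\bar z.\ x=t(\bar z)\wedge\bar y=\bar s(\bar z)$.

Let $d$ exceed the depth of every such $t$. The algebra $D$ is a finite union of sets $\{u(\bar w):\bar w\in D^{|\bar w|}\}$, where each variable of $u$ occurs once, at depth $d$. On such a set, an instance of $\varphi$ is a Boolean combination of $m$ systems of equations in $\bar w$, with ground parameters.

Let $V$ be the nonempty solution set of a system. A most general unifier identifies $V$ with $D^e$ for some $e\le|\bar w|$. A further system that does not hold throughout $V$ defines a subset that is empty or has smaller $e$. For finite $B\subseteq D$, that subset contains at most $|B|^{e-1}$ points of $B^e$. So finitely many such subsets cannot exhaust $V$.

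Given a finite cover, choose a point of $V$ outside all the proper subsets arising from its members. A member containing this point contains all of $V$ outside its own at most $m$ proper subsets. By induction on $e$, at most $1+m+\dots+m^e$ members cover $V$. Summing over the terms $u$ gives a computable bound.

*Opaque objects.* Once the sorts of its variables are fixed, a formula over $\mathsf{Opaque}(D)$ is effectively a Boolean combination of $D$-formulas and equations between objects. On the objects, an instance is finite or cofinite, with exceptions among its parameters. On $D$, it is an instance of one of finitely many $D$-formulas. Adding the bounds for objects, data and $\mathsf{null}$ gives a computable bound. Theorem 7.2 now yields (3).

*Grids.* In $\mathsf{Opaque}(D)$, a finite definable set of objects consists of parameters, since every permutation of the objects is an automorphism. In $(\mathbb Z,0,\mathrm{succ})$, a finite instance of a fixed formula lies within a bounded distance of $0$ and the parameters. In both cases the sets $\chi(\bar a_i,\bar b_j)$, for $i,j\le n$, contain only $O(n)$ objects in total. So there is no address grid.

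With addition, take $\chi(x,y)=\{x+y\}\setminus\{0\}$, $a_i=in$ and $b_j=j$. With a binary constructor $c$, take $\chi(x,y)=\{c(x,y)\}$. This proves (1) and (2).

*Orders.* Let $Y$ be an infinite definably ordered set. Let $\varphi(x;y,y')$ say that $x\notin Y$, or that $x$ lies in the half-open cyclic interval from $y$ to $y'$. For $n\ge2$ and $a_1<\dots<a_n$, the parameters $(a_1,a_2),\dots,(a_{n-1},a_n),(a_n,a_1)$ give an irredundant cover. This proves (4). ∎
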